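# Tail maximal dependence along an unknown path: exact limits of estimation and testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail order of maximal dependence measures extreme co-movements along the path on which they are strongest. We determine how accurately it can be learned from a stationary time series when the path and the margins are unknown. Over Hall classes we find the asymptotic minimax risk, including its constant. It exceeds the classical tail-index rate by a power of $\log\log n$, and an explicit rank-based estimator attains it. Twice this risk is the exact boundary for detecting that the diagonal understates tail dependence. We also give an adaptive estimator that is consistent whenever the order exists, and a normal limit law for isolated paths.

## 1 Introduction

Large losses on different financial instruments tend to arrive together. The classical summary of this tendency [11, 16] is the exponent $\kappa$ in
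$$C(u,u)=\ell(u)u^{\kappa},$$
where $C$ is the copula of the two instruments and $\ell$ is slowly varying at $0$. This exponent is the tail order of *diagonal* dependence (TODD).

Furman et al. [8] observed that the square $[0,u]^2$ may be the wrong place to look, and replaced it by the most probable rectangle of the same area:
$$\Pi^*(u):=\max_{x\in[u^2,1]}C(x,u^2/x)=\ell^*(u)u^{\kappa^*}.\tag{1.1}$$
The maximizing vertices trace a path of maximal tail dependence (MTD). When $\ell^*$ is slowly varying, $\kappa^*$ is the tail order of *maximal* dependence (TOMD).

Statistical inference for $\kappa^*$ was posed as a problem in [8]. Sun et al. [20] proposed an average block-minima estimator for independent pairs. Sun et al. [21], our starting point, carried it over to time series. Their theorem gives a fixed margin of error for an idealized estimator, with the copula and path known, the extreme pairs independent, and a positive-dependence bound in force. They leave aside shrinking confidence intervals and limit laws. Their data analysis finds TOMD estimates up to 25% below TODD estimates, but no calibrated test accompanies these differences.

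Related work does not close this gap. Koike et al. [12, 13] study copulas with a non-degenerate tail copula, so that $\kappa^*=1$ and the two sides of an optimal rectangle are comparable. Rank-based theory under asymptotic independence [5, 15] also scales both margins at the same rate. Wadsworth and Tawn [23] treat unequal rates along prescribed paths, and Siburg [19] compares intermediate tails at the population level.

Hence two basic questions remain. How well can $\kappa^*$ be estimated? How large must $\kappa-\kappa^*$ be before data can reveal it? We answer both with exact constants.

Suppose that $|\log(\ell^*(u)/c^*)|\le Au^\rho$ near $0$. We prove that the minimax error is asymptotically
$$r_n=D(\kappa^*,\rho)\,A^{\kappa^*/(2\rho+\kappa^*)}\left(\frac{\tau\log\log n}{2c^*n}\right)^{\rho/(2\rho+\kappa^*)}.\tag{1.2}$$
Here $\tau$ measures serial dependence, with $\tau=1$ for independent pairs, and
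$$D(\alpha,\rho)=\min_{s<t}\frac{G(s)+G(t)}{t-s},\qquad G(t)=e^{\rho t}+e^{-\alpha t/2}.\tag{1.3}$$
For instance, $D(\alpha,\alpha/2)=\alpha\min_{x>0}x^{-1}\cosh x\approx1.509\,\alpha$. The smallest detectable gap $\kappa-\kappa^*$ is $2r_n$.

Along a known path, such as the diagonal, one can attain the rate of Hall and Welsh [10] (see also Drees [6]), which has no logarithmic factor. The factor in (1.2) is therefore the price of not knowing the path.

**Note 1.1.** An iterated logarithm is also the price of adapting to an unknown $\rho$ in univariate tail-index estimation [2, 3]. Here it arises even though $\rho$ is known. We borrow several ideas:

- Ratios of counts at two thresholds are used by Carpentier and Kim [3].
- Exact constants for sup-norm estimation, and their link with optimal recovery, are due to Korostelev [14] and Donoho [4]. Lepski [18] treats the maximum of a signal.
- Our treatment of averaged likelihood ratios is in the spirit of Dümbgen and Spokoiny [7].
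- Our adaptive rule follows Lepski [17] and Goldenshluger and Nemirovski [9].

The new ingredients are a sharp bound for the empirical version of $\Pi^*$ that holds for every copula, and a construction of statistically indistinguishable copulas with prescribed diagonal and prescribed $\Pi^*$.

Section 2 describes the model and the estimators. Section 3 states the results and gives two examples. Section 4 concludes, and Appendix A contains the proofs.

## 2 The model, competing paths, and estimators

### 2.1 The model

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with continuous margins and copula $C$. We observe the first $n$ pairs. Let $Z_i=(U_i,V_i)$ be the pairs transformed to uniform margins, with law $P$ and empirical measure $P_n$. Throughout,
$$\lambda=\log\log n,\qquad b_n=\lceil\log n\rceil,$$
and a *rectangle* is a set $[0,x]\times[0,y]\subset[0,1]^2$.

For $1\le\tau\le b_n^4$, we say that the series satisfies condition $(\mathrm M_\tau)$ if its $\beta$-mixing coefficients obey $\beta(b_n^3)\le\exp(-2\log^2n)$ and
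$$\operatorname{Var}\Big(\sum_{i=1}^m\mathbf 1\{Z_i\in B\}\Big)\le\tau mP(B)\quad\text{for all Borel sets }B\text{ and all }m\le b_n^4.$$

**Note 2.1.** Independent pairs satisfy $(\mathrm M_1)$. For large $n$, every geometrically $\beta$-mixing series satisfies the condition with $\tau=b_n^4$. If the maximal correlations $\varrho_k$ between $Z_0$ and $Z_k$ are also summable, one can take $\tau=1+2\sum_{k\ge1}\varrho_k$. In the autoregressive simulation design of [21] we have $\varrho_k\le0.6^k$, which gives $\tau=4$.

Fix $A,\rho,u_0>0$ and $0<c_1<c_2$. A function $f$ is of *Hall type*, with order $\alpha$ and scale $c\in[c_1,c_2]$, if
$$\big|\log f(u)-\log(cu^\alpha)\big|\le Au^\rho,\qquad0<u\le u_0.\tag{2.1}$$
Let $\mathcal P_n$ be the class of series that satisfy $(\mathrm M_\tau)$ and whose $\Pi^*$ is of Hall type. We denote its order and scale by $\kappa^*$ and $c^*$. Since $u^2\le\Pi^*(u)\le u$, we always have $\kappa^*\in[1,2]$. We assume nothing about smoothness of $C$, positive dependence, or the number and shape of the MTD paths.

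### 2.2 The number of competing paths

Every rectangle of area $u^2$ lies under a hyperbola. The ratio
$$W(u)=\frac{\mathbb P(U_1V_1\le4u^2)}{\Pi^*(u)}\ge1$$
measures how many essentially different rectangles can compete for the maximum.

The set $\{xy\le4u^2\}$ is covered by the rectangles $[0,e^{-j}]\times[0,\min\{1,4u^2e^{j+1}\}]$ with integers $0\le j\le2\log(1/(2u))$. Each has area at most $(4u)^2$. Hence
$$W(u)\le\big(1+2\log(1/u)\big)\frac{\Pi^*(4u)}{\Pi^*(u)},\qquad u\le1/4.\tag{2.2}$$
The iterated logarithm in (1.2) is the logarithm of this number.

### 2.3 Tail-order estimators

Let $\widehat U_i=n^{-1}\#\{j\le n:X_j\le X_i\}$, and define $\widehat V_i$ likewise. Let $C_n$ be the empirical distribution function of these pairs, and put
$$\Pi_n^*(u)=\max_{xy\le u^2}C_n(x,y),\qquad\widehat\kappa^*(q)=\log\frac{\Pi_n^*(eq)}{\Pi_n^*(q)}.$$
The count $n\Pi_n^*(u)$ is the largest number of the intervals $[\widehat U_i,u^2/\widehat V_i]$ that share a point, so it can be computed by sorting. Whenever an estimator below is undefined, we set it equal to $1$.

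**The minimax estimator.** Maximization inflates $\log\Pi_n^*(u)$ by an unknown amount, roughly between $0$ and $2\widehat\sigma(u)$, where
$$\widehat\sigma(u)=\sqrt{\frac{\tau\lambda}{2n\Pi_n^*(u)}}.$$
We subtract the midpoint of this range. Put $\widehat h(u)=Au^\rho+\widehat\sigma(u)$. Let $\widehat u<\widehat v$ minimize
$$\frac{\widehat h(u)+\widehat h(v)}{\log(v/u)}$$
over pairs $u<v$ in the grid $\{e^{-j/\lambda}:j\in\mathbb N\}\cap[1/n,1/\log n]$, and let $\widehat r_n$ be the minimal value. Our main estimator is
$$\widehat\kappa_n^*=\frac{\{\log\Pi_n^*(\widehat v)-\widehat\sigma(\widehat v)\}-\{\log\Pi_n^*(\widehat u)-\widehat\sigma(\widehat u)\}}{\log(\widehat v/\widehat u)},\tag{2.3}$$
projected onto $[1,2]$.

**The diagonal estimator.** Let $\widehat q$ be the smallest $q\in\{e^{-1},e^{-2},\dots\}$ with $nq^{2\rho}C_n(q,q)\ge1$. Put $\widehat\kappa_n=\log\{C_n(e\widehat q,e\widehat q)/C_n(\widehat q,\widehat q)\}$.

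**The adaptive estimator.** This estimator uses neither $A$ nor $\rho$. Put $k_n=\exp\sqrt{\log n}$ and $N_j=n\Pi_n^*(e^{-j})$. Let $\widehat\jmath$ be the largest $j\ge1$ with $N_j\ge k_n$. Let $I_j$ be the closed interval with centre $\widehat\kappa^*(e^{-j})$ and half-length $K_0\sqrt{\tau\lambda/N_j}$. Define $\widetilde\kappa_n^*$ as the midpoint of the last non-empty set among
$$I_{\widehat\jmath},\quad I_{\widehat\jmath}\cap I_{\widehat\jmath-1},\quad\dots,\quad I_{\widehat\jmath}\cap\dots\cap I_1,$$
projected onto $[1,2]$.

## 3 Justification and optimality of the methodology

### 3.1 Estimating the TOMD $\kappa^*$

The first result makes no assumption on the copula.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$, let $(\mathrm M_\tau)$ hold, and let $u\le1/2$ satisfy $k:=n\Pi^*(u/2)\ge\log^{15}n$. For $1\le z\le\log^2n$ put $\eta=K\sqrt{\tau z/k}$. Then, with probability at least $1-Ke^{-z}$,*
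$$\log\Pi^*(ue^{-\eta})-\eta\le\log\Pi_n^*(u)\le\log\Pi^*(ue^{\eta})+\eta+(1+\varepsilon)\sqrt{\frac{2\tau\log W(u)}{n\Pi^*(u)}}.$$

Thus the unknown margins cost only a small change of area, and the unknown path adds a one-sided term. The next theorem is our main result. In it, $r_n$ is evaluated at the true $(c^*,\kappa^*)$.

**Theorem 3.2.** *Let $\tau$ be a fixed positive integer, and let $u_0$ be sufficiently small, depending only on $c_1$ and $c_2$. For every $p\ge1$,*
$$\lim_{n\to\infty}\inf_{T_n}\sup_{\mathcal P_n}\mathbb E\left|\frac{T_n-\kappa^*}{r_n}\right|^p=\lim_{n\to\infty}\sup_{\mathcal P_n}\mathbb E\left|\frac{\widehat\kappa_n^*-\kappa^*}{r_n}\right|^p=1,$$
*where the infimum is over all estimators. Uniformly over $\mathcal P_n$, we also have $\widehat r_n/r_n\to1$ in probability and, for every $\varepsilon>0$,*
$$\mathbb P\big(|\widehat\kappa_n^*-\kappa^*|\le(1+\varepsilon)\widehat r_n\big)\to1.$$

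**Note 3.1.** The upper bounds hold for every $u_0$ and every fixed real $\tau\ge1$. The lower bound is stronger than stated, in three ways:

- It holds in every neighbourhood of any point of $(c_1,c_2)\times(1,2)$, once $u_0$ is small enough for that point.
- It holds even if the margins and the whole diagonal $u\mapsto C(u,u)$ are known.
- For $\tau=1$ it uses only independent observations.

### 3.2 Testing whether the diagonal understates dependence

Fix $\bar\kappa\ge2$. Consider those members of $\mathcal P_n$ whose diagonal is also of Hall type, with order $\kappa\le\bar\kappa$. For $M>0$ we test
$$H_0:\ \kappa^*=\kappa\qquad\text{against}\qquad H_1:\ \kappa-\kappa^*\ge Mr_n.$$

**Theorem 3.3.** *Let the conditions of Theorem 3.2 hold.*

1. *If $M>2$, the test that rejects when $\widehat\kappa_n-\widehat\kappa_n^*>(M/2)\widehat r_n$ has maximal error probabilities of both kinds tending to $0$.*
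2. *If $M<2$, then for every sequence of tests the sum of the two maximal error probabilities has lower limit at least $1$.*

### 3.3 Unknown slowly varying functions

Put
$$\omega(q)=\sup\big\{|\log\ell^*(v)-\log\ell^*(u)|:\ 0<u\le v\le\min(e^3u,q)\big\}.$$
By the uniform convergence theorem [1, Theorem 1.2.1], $\omega(q)\to0$ as $q\downarrow0$ for every slowly varying $\ell^*$.

**Theorem 3.4.** *There are absolute constants $K_0$, $K$ and $n_0$ such that, under (1.1) and $(\mathrm M_\tau)$ and for $n\ge n_0$, with probability at least $1-K/\log n$,*
$$|\widetilde\kappa_n^*-\kappa^*|\le K\inf\left\{\omega(q)+\sqrt{\frac{\tau\lambda}{n\Pi^*(q)}}:\ q\le1,\ n\Pi^*(q)\ge k_n^2\right\}.$$

Take $q=n^{-1/4}$ and $\tau=b_n^4$. Then the theorem shows that $\widetilde\kappa_n^*$ is consistent for every geometrically $\beta$-mixing series whose TOMD exists.

In a Hall class we have $\omega(q)\le2Aq^\rho$ for $q\le u_0$. For fixed $\tau$ the error is therefore $O_{\mathbb P}(r_n)$, whatever $A$ and $\rho$ are. So, in contrast with the univariate problem [3], not knowing $\rho$ does not slow the rate.

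### 3.4 A limit law for isolated paths

Let $\mathcal R_u=[0,\varphi^*(u)]\times[0,\psi^*(u)]$ be the rectangles of an MTD path. Call a rectangle of area $u^2$ *nearly maximal* if its probability is at least $(1-\log^{-2}(1/u))\Pi^*(u)$. We call the path *isolated* if:

1. $\mathcal R_u$ increases with $u$, and $\Pi^*(u)=o(\min\{\varphi^*(u),\psi^*(u)\})$;
2. for every $\varepsilon\in(0,1)$ and all small $u$, every nearly maximal rectangle of area $u^2$ contains $\mathcal R_{(1-\varepsilon)u}$ and is contained in $\mathcal R_{(1+\varepsilon)u}$.

**Theorem 3.5.** *Let $\Pi^*$ be of Hall type, let the MTD path be isolated, and let $(\mathrm M_\tau)$ hold with fixed $\tau$. Let $q=q(n)$ satisfy $k:=n\Pi^*(q)\ge k_n$ and $\sqrt k\,q^\rho\to0$. Then*
$$\widehat\kappa^*(q)=\log\frac{P_n(\mathcal R_{eq})}{P_n(\mathcal R_q)}+o_{\mathbb P}(k^{-1/2}).$$
*In particular, for independent pairs,*
$$\sqrt{n\Pi_n^*(q)}\,\big(\widehat\kappa^*(q)-\kappa^*\big)\xrightarrow{d}\mathcal N\big(0,1-e^{-\kappa^*}\big).$$

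When no other paths compete, the plain estimator thus behaves as if the path and the margins were known.

### 3.5 Insights into competing paths: two examples

**Example 3.1.** An extreme-value copula with Pickands function $\Phi$ satisfies $C(u^{2(1-t)},u^{2t})=u^{2\Phi(t)}$. Hence $\Pi^*(u)=u^{\kappa^*}$ with $\kappa^*=2\min\Phi$, whereas $\kappa=2\Phi(1/2)$.

Suppose that $\Phi(t)\ge\Phi(t^*)+a(t-t^*)^2$ for some $a>0$, and that $\Phi(t^*)>\max\{t^*,1-t^*\}$. A nearly maximal rectangle then has $|t-t^*|=O(\log^{-3/2}(1/u))$. Its sides are asymptotic to those of $\mathcal R_u$, so the path is isolated. This covers the Marshall–Olkin copulas with parameters in $(0,1)$ and the Gumbel copulas with parameter in $(1,\infty)$.

**Example 3.2.** For $1<\alpha<2$, take the extreme-value copula $C(x,y)=\min\{x,y,(xy)^{\alpha/2}\}$. Every $t\in[1-\alpha/2,\alpha/2]$ gives an MTD path. Between the two outermost paths the density is $(\alpha/2)^2(xy)^{\alpha/2-1}$. Integrating it shows that $W(u)$ is of exact order $\log(1/u)$. Hence the order in (2.2) is attained by a simple, positively dependent model.

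## 4 Conclusion

We have found the exact asymptotic accuracy with which the TOMD can be estimated, and the exact gap at which it can be distinguished from the TODD. Both are attained from ranks, for dependent data, and without conditions on the MTD paths.

The results are asymptotic. Since $\log\log n$ grows slowly and we have not tracked the constants $K$, they do not provide a finite-sample calibration. Our least favourable copulas have singular components, and we do not claim the same constant for classes of smooth copulas. The exact constant also remains open when $\rho$ is unknown or $\tau$ is not an integer.

## Appendix A. Technicalities

All statements below are for sufficiently large $n$. The constant $K$ may change from line to line.

### A.1 Two lemmas

Both lemmas assume $(\mathrm M_\tau)$.

**Lemma A.1.** *If $P(B)\le p$ and $0<z\le\frac32\log^2n$, then with probability at least $1-5e^{-z}$,*
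$$|(P_n-P)(B)|\le(1+b_n^{-1/2})\sqrt{2\tau pz/n}+b_n^4z/n.$$

*Proof.* Split $\{1,\dots,n\}$ into alternating long and short blocks of lengths $b_n^4$ and $b_n^3$, starting with a long one. The last block may be incomplete. The joint law of $m$ blocks separated by gaps of length at least $b_n^3$ is within total variation distance $m\beta(b_n^3)$ of the product of their laws [24]. So we may treat the long blocks as independent, and likewise the short ones, at a total cost of $n\beta(b_n^3)\le e^{-z}$.

The two centred sums then have variances at most $\tau np$ and $\tau np/b_n$. By Bernstein's inequality, a sum of independent centred variables bounded by $b_n^4$, with variance at most $v$, exceeds $\sqrt{2vz}+b_n^4z/3$ in absolute value with probability at most $2e^{-z}$. Adding the two bounds proves the lemma. ∎

**Lemma A.2.** *Let $P(B)\le p$, $np\ge\log^{14}n$ and $1\le z\le\frac54\log^2n$. Let $\xi$ be either coordinate. With probability at least $1-Ke^{-z}$,*
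$$\sup_{s<t}|(P_n-P)(B\cap\{s<\xi\le t\})|\le K\sqrt{\tau pz/n},$$
*where $K$ is absolute.*

*Proof.* For $0\le j\le\lceil\log_2n\rceil$, cut $B$ along $\xi$ into $2^j$ consecutive pieces of equal probability, with the partitions nested. This is possible because $\xi$ has no atoms. Apply Lemma A.1 to each piece of level $j$, with $2^{-j}p$ and $z+j$. The total failure probability is at most $5e^{-z}\sum_j(2/e)^j$.

A set $B\cap\{\xi\le t\}$ is a disjoint union of at most one piece from each level and a subset of one piece of the last level. On that subset, $|P_n-P|$ is at most $1/n$ plus the deviation on the piece. Summing over the levels gives $K\sqrt{\tau pz/n}+K(\log^7n)/n$. The second term is absorbed by the first, because $np\ge\log^{14}n$. Taking differences gives the bound for intervals. ∎

### A.2 Proof of Theorem 3.1

**Step 1: the margins.** Let $p_0=\Pi^*(u/2)$, and let $F_n$ be the empirical distribution function of the $U_i$. Almost surely, $\widehat U_i=F_n(U_i)$. For $0\le j\le\log_2(1/p_0)$, apply Lemma A.2 to $B=\{U\le2^{j+1}p_0\}$ with $z+j$. This bounds $|F_n(x)/x-1|$ on $[2^jp_0,2^{j+1}p_0]\cap[0,1]$ by $K\sqrt{\tau(z+j)2^{-j}/k}$.

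Hence, with probability at least $1-Ke^{-z}$,
$$e^{-\eta_0}x\le F_n(x)\le e^{\eta_0}x\qquad\text{for all }x\in[p_0,1],\tag{A.1}$$
where $\eta_0=K\sqrt{\tau z/k}=o(1)$. The same holds for the second margin.

**Step 2: all rectangles of one area.** Fix $v\in[u,2u]$. Put $p=\Pi^*(v)$, $R_x=[0,x]\times[0,v^2/x]$ and $\Omega=\{UV\le v^2\}$. Then $P(\Omega)\le W(u)p$. On $\Omega$, at least one of the inequalities $U\le x$ and $V\le v^2/x$ holds. Therefore
$$\mathbf 1_{R_x}=\mathbf 1_\Omega\big(\mathbf 1\{U\le x\}+\mathbf 1\{V\le v^2/x\}-1\big).\tag{A.2}$$

Given $\vartheta>0$, divide $[v^2,1]$ into at most $1+2W(u)/\vartheta$ intervals $[x_i,x_{i+1}]$ such that both sets
$$\Omega\cap\{x_i<U\le x_{i+1}\},\qquad\Omega\cap\{v^2/x_{i+1}<V\le v^2/x_i\}$$
have probability at most $\vartheta p$. Put $z'=z+\log W(u)$, which is at most $z+\log n$. Apply Lemma A.1 to each $R_{x_i}$, and Lemma A.2 to each of the displayed sets, all with $z'$.

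By (A.2), moving from $x_i$ to any $x\in[x_i,x_{i+1}]$ changes $(P_n-P)(R_x)$ by at most $K\sqrt{\tau\vartheta pz'/n}$. Also $b_n^4z'/n=o(\sqrt{pz'/n})$. Choose $\vartheta$ small in terms of $\varepsilon$. With probability at least $1-Ke^{-z}$, we obtain
$$\sup_x|(P_n-P)(R_x)|\le(1+\varepsilon)\sqrt{2\tau p\,(z+\log W(u))/n}.\tag{A.3}$$

**Step 3: the two bounds.** Let $xy\le u^2$ and $v=ue^{\eta_0}$. If $\min(x,y)<p_0$, then $C_n(x,y)\le\min(x,y)\le\Pi^*(v)$. Otherwise, by (A.1), the observations counted by $C_n(x,y)$ satisfy $U_i\le e^{\eta_0}x$ and $V_i\le e^{\eta_0}y$. They therefore lie in one rectangle of area $v^2$. The upper bound follows from (A.3) and $\log(1+t)\le t$.

For the lower bound, let $R$ attain $\Pi^*(ue^{-\eta_0})$. Both its sides are at least $P(R)\ge p_0$, so (A.1) gives $\Pi_n^*(u)\ge P_n(R)$. By Lemma A.1, $P_n(R)\ge P(R)(1-K\sqrt{\tau z/k})$ with probability at least $1-5e^{-z}$. Enlarging $K$ completes the proof. ∎

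### A.3 The upper bounds in Theorems 3.2 and 3.3

All estimates in this subsection are uniform over $\mathcal P_n$. Put
$$\sigma(u)=\sqrt{\frac{\tau\lambda}{2nc^*u^{\kappa^*}}},\qquad h(u)=Au^\rho+\sigma(u).$$
Define $u_n$ and $\delta_n$ by
$$Au_n^\rho=\sigma(u_n)=\delta_n.\tag{A.4}$$
Both decay as powers of $n$, up to powers of $\lambda$. We have $h(u_ne^t)=\delta_nG(t)$, with $\alpha=\kappa^*$ in (1.3). Thus
$$\min_{u<v}\frac{h(u)+h(v)}{\log(v/u)}=D(\kappa^*,\rho)\delta_n=r_n.$$

Call a grid point $u$ *populated* if $nc^*u^{\kappa^*}\ge\log^{16}n$. By (2.2), $\log W(u)\le\lambda+K$ on the grid. For each populated $u$, Theorem 3.1 and (2.1) therefore give, with probability at least $1-Ke^{-z}$,
$$\big|\log\Pi_n^*(u)-\sigma(u)-\log(c^*u^{\kappa^*})\big|\le(1+3\varepsilon)h(u)+K\sqrt{z/\lambda}\,\sigma(u).\tag{A.5}$$

**Locating the thresholds.** Let $E$ be the event that (A.5) holds at all populated points with $z=\log^2n$. Then $\mathbb P(E^c)\le\exp(-\frac12\log^2n)$. On $E$ we have $\widehat\sigma/\sigma\to1$ uniformly over populated points.

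At the other grid points, monotonicity of $\Pi_n^*$ gives $n\Pi_n^*(u)\le2\log^{16}n$ on $E$. A pair containing such a point has criterion value at least $\log^{-9}n$, which is much larger than $r_n$. The mesh of the grid tends to zero on the logarithmic scale. Hence, on $E$,
$$\widehat r_n\sim\frac{h(\widehat u)+h(\widehat v)}{\log(\widehat v/\widehat u)}\sim r_n.$$
Since $G(t)$ grows exponentially in $|t|$, this forces $\widehat u,\widehat v\in[u_n/K,Ku_n]$.

**Bounding the error.** This deterministic window contains at most $K\lambda$ grid points. Apply (A.5) to all of them, with $z+\log\lambda$ in place of $z$, and substitute into (2.3). For $1\le z\le\frac12\log^2n$, we get
$$\mathbb P\Big(|\widehat\kappa_n^*-\kappa^*|>\big(1+4\varepsilon+K\sqrt{z/\lambda}\big)r_n\Big)\le Ke^{-z}.\tag{A.6}$$
Integrate over $z$. The range beyond $\frac12\log^2n$ is negligible, because the normalized error never exceeds $1/r_n\le n$. Since $\lambda\to\infty$ and $\varepsilon$ is arbitrary, this proves the upper risk bound and the coverage statement of Theorem 3.2.

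**The test.** The proof of Theorem 3.1 also applies to $C_n(u,u)$ and $C(u,u)$. Step 2 is then replaced by Lemma A.1 for a single square, and the term with $W$ disappears.

Put $q_0=n^{-1/(2\rho+\kappa)}$. At the boundedly many points $q=e^{-j}$ within a fixed factor of $q_0$, we obtain $\log C_n(q,q)=\log(cq^\kappa)+O_{\mathbb P}(q_0^\rho)$, where $c$ is the scale of the diagonal. By monotonicity, $\widehat q$ is within a fixed factor of $q_0$ with probability tending to one. Hence $\widehat\kappa_n-\kappa=O_{\mathbb P}(q_0^\rho)$.

If $\kappa-\kappa^*\le1/\log n$, then $q_0^\rho\le Kn^{-\rho/(2\rho+\kappa^*)}=o(r_n)$. Otherwise $q_0^\rho=o(\kappa-\kappa^*)$. Together with (A.6), this gives
$$\big|(\widehat\kappa_n-\widehat\kappa_n^*)-(\kappa-\kappa^*)\big|\le r_n+o_{\mathbb P}(r_n+\kappa-\kappa^*).$$
Part 1 of Theorem 3.3 follows, because $1<M/2<M-1$. ∎

### A.4 The lower bounds in Theorems 3.2 and 3.3

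At each scale we place $(\log n)^{1-o(1)}$ separated clusters of mass along a hyperbola, and make one of them slightly heavier. The heavy cluster determines $\Pi^*$, but the data cannot reveal its presence.

Fix $(c,\alpha)\in(c_1,c_2)\times(1,2)$ and $\theta\in(0,1)$. Let $D=D(\alpha,\rho)$, and define $u_n$ and $\delta_n$ by (A.4) at $(c,\alpha)$. We write $s=\log(u/u_n)$ and $\dot f(u)=uf'(u)$. Statements about derivatives hold almost everywhere.

**Step 1: the target functions.** By (1.3), $\sup_s(-G(s)-Ds)\le\inf_t(G(t)-Dt)$. So there is an $a$ with $|a+Ds|\le G(s)$ for all $s$. Put
$$g(s)=\operatorname{sign}(a+Ds)\,\big(|a+Ds|-e^{\rho s}\big)_+.$$
This function is Lipschitz, vanishes for large $s$, and satisfies
$$|g(s)|\le e^{-\alpha s/2},\qquad|g(s)-(a+Ds)|\le e^{\rho s}.$$
Choose $s_1$ so large that $\widetilde g(s)=\min\{0,D(s-s_1)\}$ satisfies $\widetilde g\le-|g|$ and $|\widetilde g(s)-D(s-s_1)|\le e^{\rho s}$. Define
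$$f_\pm(u)=cu^\alpha e^{\pm\theta\delta_ng(s)},\qquad d(u)=cu^\alpha e^{\theta\delta_n\widetilde g(s)},\qquad f_0=\min(f_+,f_-).$$
Then $d\le f_0$, and all four functions equal $cu^\alpha$ when $s\ge s_1$.

Since $\delta_ne^{\rho s}=Au^\rho$, the functions $f_\pm$ are of Hall type with orders $\alpha\pm\theta D\delta_n$. The function $d$ is of Hall type with order $\alpha+\theta D\delta_n$. Since $\delta_n\log n\to0$, their scales tend to $c$, and the corresponding values of $r_n$ are asymptotic to $D\delta_n$.

Each of the four functions, say $\phi$, satisfies $\dot\phi=(\alpha+O(\delta_n))\phi$. Hence
$$\xi^2\phi(u)\le\phi(\xi u)\le\xi\phi(u),\qquad0<\xi\le1.\tag{A.7}$$
Also $\phi(u)=u^{\alpha+o(1)}$ uniformly in $u\le u_n^{1/2}$. From now on, $f$ denotes either $f_+$ or $f_-$. Since $g$ is Lipschitz,
$$|f-f_0|+|\dot f-\dot f_0|\le K\delta_n(1+|s|)f\,\mathbf 1\{s\le s_1\}.\tag{A.8}$$

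**Step 2: the copulas.** Put
$$\gamma=\frac{\alpha-1}4,\quad S=\lceil\lambda\rceil,\quad J=2S^2,\quad N=\log\frac1{u_n},\quad L=\Big\lfloor\frac{\gamma N}{10SJ}\Big\rfloor,\quad v_j=u_ne^{-S+j/S}.$$
Note that $\log L\sim\lambda$. Choose numbers $w_{jl}\in[\gamma N,2\gamma N]$, for $0\le j<J$ and $1\le l\le L$, at mutual distances of at least $10S$. We use two kinds of curves:

- the *segments* $v\mapsto(ve^{-w_{jl}},ve^{w_{jl}})$, $v_{j-1}\le v\le v_{j+1}$, which lie above the diagonal;
- the *root* $v\mapsto(v^{1-\gamma},v^{1+\gamma})$, $0<v\le v_0$, which lies below it.

They all lie in $[0,u_n^{1/2}]^2$, and the two coordinates at parameter $v$ have product $v^2$.

Assign to each curve a function $\phi\in\{f_0,f\}$. Let $\underline t(v)$ be the smaller coordinate of the curve, and put
$$T(v)=\phi(v)-d(\underline t(v)).$$
Since $\underline t(v)/v\le u_n^\gamma$, (A.7) gives $T\sim\phi$ and $\dot T\sim\alpha\phi$ uniformly.

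Let $m(v)$ be the mass placed on the curve up to parameter $v$. On a segment we set
$$m(v)=\begin{cases}T(v_j)\,S\log(v/v_{j-1}),&v_{j-1}\le v\le v_j,\\T(v),&v_j\le v\le v_{j+1}.\end{cases}$$
Here $m\le T$, because $\dot T\le2T\le ST$. On the root we set
$$m(v)=\sum_{i\ge0}T(v^{\zeta^i}),\qquad\zeta=\frac{1+\gamma}{1-\gamma},$$
so that $m(v)-m(v^\zeta)=T(v)$. By (A.7), the $i$th term contributes at most $2\zeta^iv^{\zeta^i-1}\phi(v)$ to $\dot m$. Thus $\dot m\sim\alpha\phi$ on the root.

Let $\nu$ be the total measure on the curves. Let $\nu_1$ and $\nu_2$ be its margins, and let $\nu_\vee$ be its image under $(x,y)\mapsto\max(x,y)$. On each curve, $\dot m(v)\le v^{\alpha+o(1)}$. Both coordinates are at least $v^{1+2\gamma+o(1)}$, and the larger is at least $v^{1-\gamma+o(1)}$. One curve therefore contributes at most $v^{2\gamma+o(1)}$ to a marginal density, and at most $v^{\alpha\gamma+o(1)}d'$ to the density of $\nu_\vee$. There are $n^{o(1)}$ curves. Hence, for some negative power $\varepsilon_n$ of $n$,
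$$\nu_1(\mathrm dt),\ \nu_2(\mathrm dt)\le\varepsilon_n\,\mathrm dt,\qquad\nu_\vee(\mathrm dt)\le\varepsilon_nd'(t)\,\mathrm dt.\tag{A.9}$$

Fix $t_0\le1/2$ with $c\alpha t_0^{\alpha-1}\le1/4$, so that $d'\le1/4$ on $(0,t_0]$. Add to $\nu$ the non-negative measure $d'(t)\,\mathrm dt-\nu_\vee(\mathrm dt)$ on the diagonal of $[0,t_0]^2$. The sum $\mu$ satisfies $\mu([0,t]^2)=d(t)$ for $t\le t_0$, and its margins $\mu_1,\mu_2$ have densities at most $1/2$.

Let $\mathrm{Leb}$ be Lebesgue measure on $[0,t_0]$, and let $Q$ be the uniform law on $(t_0,1]$. The measure
$$\mu+(\mathrm{Leb}-\mu_1)\otimes Q+Q\otimes(\mathrm{Leb}-\mu_2)+(1-2t_0+d(t_0))\,Q\otimes Q$$
has uniform margins, so it defines a copula. Its diagonal equals $d$ on $(0,t_0]$. On all of $[0,1]$, the diagonal does not depend on the functions assigned to the curves.

Let $C_0$ be the copula obtained by assigning $f_0$ to every curve. For $\mathbf l=(l_0,\dots,l_{J-1})$, let $C_{\mathbf l}$ be obtained by assigning $f$ to the root and to the segments $(j,l_j)$, and $f_0$ to the other segments.

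**Step 3: $C_{\mathbf l}$ has $\Pi^*=f$ on $(0,u_0]$.** We require $u_0\le t_0$ and $u_0^{2-\alpha}\le ct_0$. Let $xy=u^2$ with $u\le u_0$, and put $\underline t=\min(x,y)$ and $\overline t=\max(x,y)$.

If $\overline t>t_0$, then $C_{\mathbf l}(x,y)\le u^2/t_0\le f(u)$ by (A.7). Otherwise,
$$C_{\mathbf l}(x,y)=d(\underline t)+\nu(B),\qquad B=([0,x]\times[0,y])\setminus[0,\underline t]^2,\tag{A.10}$$
and $B$ lies on one side of the diagonal. There are three cases.

*(a) $\underline t>u/4$.* The function $\dot d$ varies by a bounded factor on $[u/4,4u]$, and $u$ is the logarithmic midpoint of $[\underline t,\overline t]$. By (A.9),
$$\nu(B)\le\varepsilon_n\{d(\overline t)-d(\underline t)\}\le d(u)-d(\underline t).$$
Hence $C_{\mathbf l}(x,y)\le d(u)\le f(u)$.

*(b) $\underline t\le u/4$ and $u>u_ne^{3S}$.* The total mass of $\nu$ is at most $(JL+2)f(v_J)\le e^Sf(v_J)\le e^{-S}f(u)$. Also $d(\underline t)\le f(u)/4$. Hence $C_{\mathbf l}(x,y)\le f(u)$.

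*(c) $\underline t\le u/4$ and $u\le u_ne^{3S}$.* Segment $(j,l)$ meets the rectangle only if $|\log(y/u)-w_{jl}|\le4S+1$. So $B$ meets at most one curve. If it meets none, then $C_{\mathbf l}(x,y)=d(\underline t)\le f(u)$.

Otherwise, let $v=\xi u$ be the largest parameter at which this curve lies in the rectangle. Then $\nu(B)\le T(v)$. For a segment, this follows from $m\le T$. For the root, it holds because the part up to parameter $v^\zeta$ lies in $[0,\underline t]^2$. The curve point is dominated by $(x,y)$, and its coordinates have product $\xi^2xy$. Hence $\xi\le1$ and $\underline t(v)\ge\xi^2\underline t$. By (A.7),
$$C_{\mathbf l}(x,y)\le\phi(\xi u)+d(\underline t)-d(\xi^2\underline t)\le\xi f(u)+\frac{1-\xi^4}{4}f(u)\le f(u).$$

By (A.10), the value $f(u)$ is attained at the point with parameter $u$ on the root when $u\le v_0$, and on segment $(j,l_j)$ when $v_j\le u\le v_{j+1}$. It is attained on the diagonal when $u\ge v_J$. This proves the claim.

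**Step 4: indistinguishability.** Put $n'=n/(\theta\tau)$. By (A.4),
$$n'cu_n^\alpha\delta_n^2=\lambda/(2\theta).\tag{A.11}$$
Let $\mathbb Q_0$ and $\mathbb Q_{\mathbf l}$ be the laws of the Poisson processes with intensities $n'C_0$ and $n'C_{\mathbf l}$. We claim that
$$\Big\|L^{-J}\sum_{\mathbf l}\mathbb Q_{\mathbf l}-\mathbb Q_0\Big\|_{\mathrm{TV}}\to0.\tag{A.12}$$
A Poisson process has independent restrictions to disjoint sets. It thus suffices to prove (A.12) on the union of the segments, and to show that off the segments $\mathbb Q_{\mathbf l}$ is close to $\mathbb Q_0$ uniformly in $\mathbf l$.

*The segments.* Changing $f_0$ to $f$ on segment $(j,l)$ multiplies its measure $\mathrm dm$ by a factor $1+\Delta$, with $|\Delta|\le K\delta_nS\to0$. On $[v_{j-1},v_j]$,
$$0\le\Delta\le(2\theta+o(1))\delta_n(v_j/u_n)^{-\alpha/2},$$
and this part has mass $(1+o(1))cv_j^\alpha$. By (A.8) and (A.11), the part $[v_j,v_{j+1}]$ contributes $O(\lambda/S)$ to $n'\int\Delta^2\,\mathrm dm$. Hence
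$$n'\int\Delta^2\,\mathrm dm\le(2\theta+o(1))\lambda.\tag{A.13}$$

Let $\Lambda_{jl}$ be the likelihood ratio of this change. Under $\mathbb Q_0$, these ratios are independent with mean one. Fix $b\in(1,2)$ with $b\theta<1$. Then
$$\mathbb E\Lambda_{jl}^b=\exp\Big\{n'\int\big((1+\Delta)^b-1-b\Delta\big)\,\mathrm dm\Big\}\le\exp\{b(b-1)(\theta+o(1))\lambda\}.$$
The von Bahr–Esseen inequality [22] states that $\mathbb E|\sum_l\xi_l|^b\le2\sum_l\mathbb E|\xi_l|^b$ for independent centred variables. It gives
$$\mathbb E\Big|\frac1L\sum_l\Lambda_{jl}-1\Big|^b\le4L^{1-b}\max_l\mathbb E\Lambda_{jl}^b\le\exp\{-(b-1)(1-b\theta-o(1))\lambda\}.$$
On the segments, the mixture is a product over $j$. Each of its $J=O(\lambda^2)$ factors is at total variation distance exponentially small in $\lambda$ from the corresponding factor of $\mathbb Q_0$. The sum of these distances tends to zero.

*The remainder.* Write $\chi^2(\mu',\mu)=\int(\mathrm d\mu'/\mathrm d\mu-1)^2\,\mathrm d\mu$. Poisson laws with intensities $n'\mu'$ and $n'\mu$ have Hellinger affinity at least $\exp\{-n'\chi^2(\mu',\mu)/2\}$. Their squared total variation distance is therefore at most $n'\chi^2(\mu',\mu)$. We bound $n'\chi^2(C_0,C_{\mathbf l})$ off the segments.

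On the root, apply (A.7) and (A.8) to each term of the series. The two versions of $\dot m(v)$ differ by at most $K\delta_n(1+|\log(v/u_n)|)f(v)$. The root thus contributes at most
$$K\lambda\int_{-\infty}^{-S}(1+|s|)^2e^s\,\mathrm ds\to0.$$
Let $\nu^0$ and $\nu$ be the curve measures of $C_0$ and $C_{\mathbf l}$. Together with (A.13), the last bound gives $n'\chi^2(\nu^0,\nu)\le KJ\lambda$.

Off the curves, the two copulas differ only on the diagonal of $[0,t_0]^2$ and on the two strips where exactly one coordinate exceeds $t_0$. There the difference is a signed sum of at most two images of $\nu^0-\nu$, under the coordinate maps or the maximum, multiplied by $Q$ on the strips. Taking images does not increase $\chi^2$. By (A.9), the corresponding images of $\nu$ are at most $2\varepsilon_n$ times the measure that $C_{\mathbf l}$ places there. These parts thus contribute at most $K\varepsilon_nJ\lambda\to0$. This proves (A.12).

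**Step 5: the time series.** For $\tau=1$, take independent draws from $C_{\mathbf l}$. For $\tau\ge2$, take a stationary renewal partition of $\mathbb Z$ into runs of length $\tau$ with probability $\theta$, and of length $\tau-1$ otherwise. Fill each run with repetitions of one independent draw from $C_{\mathbf l}$.

The time to the next renewal is a finite, irreducible, aperiodic Markov chain, and the runs have bounded length. So the series is geometrically $\beta$-mixing, uniformly in the copula. If the runs meet $\{1,\dots,m\}$ in $n_1,n_2,\dots$ points, then the variance in $(\mathrm M_\tau)$ equals
$$P(B)(1-P(B))\,\mathbb E\sum_in_i^2\le\tau mP(B).$$
Hence the series belongs to $\mathcal P_n$.

In both cases the mean run length exceeds $\theta\tau$. With probability tending to one, the Poisson process therefore contains enough points to generate the first $n$ observations. The generating mechanism does not involve the copula. Moreover, $C_0$ is the same for $f_+$ and $f_-$. By (A.12), the two mixture laws of the data, one for $f_+$ and one for $f_-$, are at total variation distance $o(1)$.

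Under these mixtures, $\kappa^*$ equals $\alpha_\pm=\alpha\pm\theta D\delta_n$. For any estimator,
$$\tfrac12|T_n-\alpha_+|^p+\tfrac12|T_n-\alpha_-|^p\ge(\theta D\delta_n)^p.$$
Integrate against the minimum of the two mixture laws, and use $r_n\sim D\delta_n$. The normalized minimax risk has lower limit at least $\theta^p$. Letting $\theta\uparrow1$ completes the proof of Theorem 3.2 and Note 3.1.

Under both mixtures, $\kappa=\alpha_+$. So the first is supported on $H_0$, and the second on $H_1$ when $2\theta>M$. This proves part 2 of Theorem 3.3. ∎

### A.5 Proof of Theorem 3.4

The infimum is deterministic, so it suffices to treat one admissible $q$. The error is at most $1$, so we may assume $\omega(q)\le1$. On $(0,q]$, changing the argument by a bounded factor then changes $\Pi^*$ by a bounded factor.

Let $j$ be the first index with $e^{-j}\le e^{-3}q$. Let $j'\le\log n$ be the last index with $n\Pi^*(e^{-j'})\ge\log^{16}n$. Put $\sigma_i=\sqrt{\tau\lambda/(n\Pi^*(e^{-i}))}$, which is non-decreasing in $i$.

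Apply Theorem 3.1 and (2.2), with $z=2\lambda$, at the points $e^{-i}$ for $j-1\le i\le j'$. With probability at least $1-K/\log n$, each $N_i$ is within an absolute factor of $n\Pi^*(e^{-i})$, and
$$|\widehat\kappa^*(e^{-i})-\kappa^*|\le\omega(q)+K_1\sigma_i,\qquad j\le i\le j',$$
with $K_1$ absolute. On this event $N_j\ge k_n>N_{j'}$, so $j\le\widehat\jmath<j'$.

Choose $K_0$ so that the half-length of $I_i$ is at least $(K_1+1)\sigma_i$. Then $\kappa^*\in I_i$ whenever $\sigma_i\ge\omega(q)$. Let $i$ be the first index in $[j,\widehat\jmath]$ with this property, or let $i=\widehat\jmath$ if there is none. In both cases $I_i\cap\dots\cap I_{\widehat\jmath}$ is non-empty, so the selected midpoint lies in $I_i$. Its error is at most $\omega(q)+K\sigma_i$. Finally,
$$\sigma_i\le\sigma_j+K\omega(q),\qquad\sigma_j\le K\sqrt{\tau\lambda/(n\Pi^*(q))},$$
which proves the theorem. ∎

### A.6 Proof of Theorem 3.5

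Put $p=\Pi^*(q)$ and $p_1=\frac12\min\{\varphi^*(q/2),\psi^*(q/2)\}$, so that $p_1/p\to\infty$. Fix $\varepsilon\in(0,1/2)$. The following statements hold with probability tending to one.

- Bound (A.1) holds on $[\Pi^*(q/2),1]$ with $\eta_0=K\sqrt{\lambda/k}$.
- It holds on $[p_1,1]$ with a deterministic $\eta_1=o(k^{-1/2})$ in place of $\eta_0$. To see this, start its proof at $p_1$ and let $z\to\infty$ slowly.
- Bound (A.3) holds with $z=\lambda$ at both $v=qe^{\eta_0}$ and $v=qe^{\eta_1}$.
- By Theorem 3.1 and (2.1), $\Pi_n^*(q)\ge(1-K\eta_0)p$.

We have $\eta_0=o(\log^{-2}n)$ and $q\ge1/n$. So any rectangle of area $q^2e^{2\eta_0}$ or $q^2e^{2\eta_1}$ with empirical measure at least $\Pi_n^*(q)$ is nearly maximal. By isolation, it lies between $\mathcal R_{(1-\varepsilon)q}$ and $\mathcal R_{(1+\varepsilon)q}$.

Let $(x,y)$, with $xy=q^2$, attain $\Pi_n^*(q)$. Both coordinates are at least $\Pi_n^*(q)\ge\Pi^*(q/2)$. By (A.1), the counted observations lie in a rectangle of area $q^2e^{2\eta_0}$ with sides at most $e^{2\eta_0}x$ and $e^{2\eta_0}y$. That rectangle contains $\mathcal R_{q/2}$, so $x,y\ge p_1$. We may therefore use $\eta_1$, and obtain a rectangle $R$ of area $q^2e^{2\eta_1}$ with
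$$P_n(\mathcal R_{qe^{-\eta_1}})\le\Pi_n^*(q)\le P_n(R).$$
By (2.1), $P(\mathcal R_{qe^{-\eta_1}})=p+o(\sqrt{p/n})$ and $P(R)\le p+o(\sqrt{p/n})$.

The rectangles $R$, $\mathcal R_q$ and $\mathcal R_{qe^{\pm\eta_1}}$ differ only within $B=\mathcal R_{(1+\varepsilon)q}\setminus\mathcal R_{(1-\varepsilon)q}$, and $P(B)\le K\varepsilon p$. Compare $R$ with $\mathcal R_{qe^{\eta_1}}$ by multiplying (A.2) by $\mathbf 1_B$ and applying Lemma A.2 to $\Omega\cap B$. Compare the three deterministic rectangles by Lemma A.1. The values of $P_n-P$ on the four rectangles then differ by $O_{\mathbb P}(\sqrt{\varepsilon p/n})$, with constants independent of $\varepsilon$. Since $\varepsilon$ is arbitrary,
$$\Pi_n^*(q)=P_n(\mathcal R_q)+o_{\mathbb P}(\sqrt{p/n}).$$
The same holds at $eq$, and taking logarithms gives the first assertion.

For independent pairs, the counts in $\mathcal R_q\subset\mathcal R_{eq}$ are jointly asymptotically normal. Their means and variances are asymptotic to $k$ and $e^{\kappa^*}k$, and their covariance to $k$. The logarithm of their ratio therefore has asymptotic variance $(1-e^{-\kappa^*})/k$. It is centred at $\kappa^*+O(q^\rho)=\kappa^*+o(k^{-1/2})$. Since $n\Pi_n^*(q)/k\to1$ in probability, the normal limit follows. ∎
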